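\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\shull}{\mathrm{star}}
\newcommand{\Rad}{\mathrm{Rad}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Distributional Robustness of Adversarial Moments in One Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a predictor must serve several populations with different amounts of label noise, it is natural to judge it by its worst-case distance to the regression function. The main theorem of \citet{hastings2024} says that this distance can be controlled by minimizing a penalized \emph{adversarial moment violation}. We prove that theorem, with the same hypotheses and constants, by a single chain of four inequalities. Up to scale, the violation is the error that one step of the adversary can remove. No step removes more than all of the error, and by convexity a step part of the way toward a good hypothesis makes proportional progress. The argument needs no auxiliary results and treats all values of the penalty at once. We also give a short proof of the regularized finite sample theorem of the same paper, with a sharper bound and fewer assumptions.
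\end{abstract}

\section{Introduction}
A model with small average loss can still predict poorly on part of the population. Distributionally robust learning addresses this by evaluating a hypothesis $h\in\cH$ on the least favorable member of a family $\cD$ of distributions over pairs $(X,Y)$. Square loss is an awkward way to make this evaluation, since it includes the label noise, and the noisiest distribution may determine the maximum regardless of $h$. Writing $h_0(X)=\bE_D[Y\mid X]$, one would prefer to minimize
\[
R(h):=\sup_{D\in\cD}R_D(h),\qquad\text{where}\quad R_D(h):=\|h-h_0\|_{L^2(D)}^2 .
\]

Since $h_0$ is unknown, \citet{hastings2024} propose a surrogate. For a class $\cF$ of test functions and a penalty $c>0$, they minimize
\[
V(h):=\sup_{D\in\cD}\ \sup_{f\in\cF}\ \bE_D\big[2(Y-h(X))f(X)-cf(X)^2\big].
\]
Their main result (Theorem 2.6 in that paper) is that, for a rich enough $\cF$, a minimizer $h_*$ of $V$ satisfies $R(h_*)\le\max\{1/c,1\}\inf_{h\in\cH}R(h)+\epsilon$. Here $\epsilon$ bounds the error of a hypothesis $h_D$ chosen for the distribution $D$ alone.

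The original proof is the only one we know of. It is elementary, but has several stages. A lemma expresses the adversary's optimal value through a distance to the class $c\cF$, and two corollaries turn this into upper and lower bounds. The lower bound requires the test function $(h_D-h)/c$, which need not lie in $\cF$ when $c<1$. The proof therefore divides into two cases, and handles $c<1$ by comparison with a second objective whose penalty is $1$.

These stages can be avoided by viewing a test function $f$ as a \emph{step} from $h$ to $h+cf$. The original lower bound asks for a step that lands exactly on $h_D$. It is enough to move a fraction $s=\min\{c,1\}$ of the way there. This step is always available, and convexity alone shows that it removes at least $s(R_D(h)-\epsilon)$ of the error. The factor $\max\{1/c,1\}$ in the theorem is just $1/s$.

\subsection*{Our Contributions}
\begin{enumerate}
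\item A proof of the main theorem of \citet{hastings2024} that uses one expansion of a square and one application of convexity, with no case analysis (Section~\ref{sec:pop}).
\item A direct proof of a stronger form of their regularized finite sample guarantee (Section~\ref{sec:finite}). This part is not needed for the main theorem.
\end{enumerate}

\subsection{Related Work}
\paragraph{Distributionally Robust Optimization}
\citet{sagawa2020} minimize the largest loss over groups. \citet{agarwal2022} point out that this is sensitive to heterogeneous noise, and minimize the largest regret instead. The objective $V$ and both theorems reproved here are due to \citet{hastings2024}, as is the idea of testing in the direction $h_D-h$.

\paragraph{Multiaccuracy and Boosting}
That a violated moment condition yields a step which lowers the square loss is a standard idea in work on multicalibration and multiaccuracy \citep{hebert2018,kim2019}. In particular, identity~\eqref{eq:step} below is not new. The calculation appears in \citet[Section 3]{globus2023}, and it is also the algebra behind Lemma 2.2 of \citet{hastings2024}. More recently, \citet[Appendix A.3]{haimovich2026} relate multicalibration error to the best one-step decrease in loss. Bounding suboptimality by the progress available toward a comparator is familiar from the Frank--Wolfe method; see \citet{jaggi2013}. Our observation is that these two familiar ideas are all that the main theorem requires.

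\paragraph{Method of Moments and Localization}
\citet{dikkala2020} and \citet{chernozhukov2021} prove finite sample bounds for regularized adversarial estimators on a single distribution. Their analyses use test functions built from the difference between a hypothesis and a fixed benchmark, and we do the same. The device of rescaling a star-shaped class into one small ball is taken from \citet{bartlett2005}, who attribute it to earlier work of Mendelson.

\section{Robust Solutions via a Single Convex Step}\label{sec:pop}
We take $Y$ and all functions in $\cH$ and $\cF$ to be square integrable under each $D\in\cD$, and we omit the argument $X$ inside expectations. The quantity $R_D(g)$ is defined for every square integrable $g$, whether or not $g\in\cH$, and is convex in $g$. The class $\cH$ need not be convex, and $\cD$ may be infinite. We work under the assumption of \citet{hastings2024}.

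\begin{assumption}[Per-Distribution Approximation]\label{ass:approx}
Each $D\in\cD$ has some $h_D\in\cH$ with $R_D(h_D)\le\epsilon$.
\end{assumption}

The following is their main theorem.\footnote{The leading factor is printed there as $\max\{\frac1c\wedge1\}$. Their proof evaluates it as $1$ for $c\ge1$ and as $1/c$ for $c<1$.}

\begin{theorem}[Population Guarantee]\label{thm:main}
Let $c>0$, let
\[
\cF\supseteq\shull(\cH-\cH):=\{\gamma(h-h'):h,h'\in\cH,\ \gamma\in[0,1]\},
\]
and let $h_*$ minimize $V$ over $\cH$. Under Assumption~\ref{ass:approx},
\[
R(h_*)\le\max\Big\{\frac1c,1\Big\}\inf_{h\in\cH}R(h)+\epsilon .
\]
\end{theorem}

\begin{proof}
Expanding the square and using $\bE_D[h_0f]=\bE_D[Yf]$ gives
\begin{equation}\label{eq:step}
R_D(h)-R_D(h+cf)=c\,\bE_D\big[2(Y-h)f-cf^2\big].
\end{equation}
Put $s=\min\{c,1\}$. For every $D\in\cD$ and $h\in\cH$,
\begin{equation}\label{eq:chain}
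s\big(R_D(h_*)-\epsilon\big)
\ \le\ R_D(h_*)-R_D\big((1-s)h_*+sh_D\big)
\ \le\ cV(h_*)\ \le\ cV(h)\ \le\ R(h).
\end{equation}
The first inequality is convexity of $R_D$ together with $R_D(h_D)\le\epsilon$. The second is \eqref{eq:step} at $f=\frac sc(h_D-h_*)$, which lies in $\cF$ because $s\le c$. The third is optimality of $h_*$. The fourth is \eqref{eq:step} with the nonnegative term $R_D(h+cf)$ discarded. Divide by $s$, then take the supremum over $D$ and the infimum over $h$.
\end{proof}

\begin{remark}[What the Proof Uses]
The chain \eqref{eq:chain} uses only that each $R_D$ is finite, convex and nonnegative. So the same proof applies when $h_0$ depends on $D$. It also applies when $R_D$ is the excess over the Bayes risk for any convex loss with finite risks, provided that $V(h)$ is defined as $\frac1c\sup_{D,f}\{R_D(h)-R_D(h+cf)\}$. The unknown Bayes risk cancels in this difference.
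\end{remark}

\begin{remark}[Relation to Regret]
If $\cF=\cH$ is a linear space, then $h+c\cF=\cH$, and \eqref{eq:step} shows that $cV(h)$ is exactly the worst-case regret $\sup_D\{R_D(h)-\inf_{g\in\cH}R_D(g)\}$. Remark 2.5 of \citet{hastings2024} states this equality at $c=1$ without such a condition, but some condition is needed. Take $Y\equiv2$, and let $\cH$ and $\cF$ be the constants in $[0,1]$ and $[-1,1]$. Then $h\equiv1$ has regret $0$ and $V(h)=1$. Neither proof of Theorem~\ref{thm:main} relies on the equality.
\end{remark}

\section{Finite Sample Analysis}\label{sec:finite}
The empirical problem can be treated in the same pattern: one explicit test function gives the lower bound, and \eqref{eq:step} gives the upper bound. Let $\cD=\{D_1,\dots,D_M\}$, with $n$ i.i.d.\ samples from each $D_j$. Write $\bE_j$ and $\bE_{j,n}$ for the population and sample means, and $R_j$ for $R_{D_j}$. Let $\cF=\shull(\cH-\cH)$, let $\|\cdot\|$ be any norm on the span of $\cH$, and put $\cF_B=\{f\in\cF:\|f\|\le B\}$ for some $B>0$. The regularized estimator is
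\[
\hat h\in\mathop{\arg\min}_{h\in\cH}\ \max_{j}L_{j,n}(h)+\mu\|h\|^2,
\qquad
L_{j,n}(h):=\sup_{f\in\cF}\Big\{\bE_{j,n}\big[2(Y-h)f-a_nf^2\big]-\lambda\|f\|^2\Big\}.
\]

For a class $\cG$, let $\Rad_j(\cG)=\bE\sup_{g\in\cG}\frac1n\sum_{i=1}^n\sigma_ig(X_i,Y_i)$, where the samples come from $D_j$ and the $\sigma_i$ are independent uniform signs. As usual, all suprema of empirical processes are assumed measurable. If the functions in $\cF_B$ are bounded by $U$, the \emph{critical radius inequality} for $\delta_n>0$ reads
\begin{equation}\label{eq:crit}
\Rad_j\big(\{f\in\cF_B:\|f\|_{L^2(D_j)}\le\delta_n\}\big)\le\delta_n^2/U\qquad\text{for all }j.
\end{equation}

\begin{theorem}[Regularized Finite Sample Guarantee]\label{thm:finite}
Fix $\bar h\in\cH$ independently of the samples, and let $\zeta\in(0,1)$. Suppose that, almost surely under each $D_j$, we have $|Y-\bar h(X)|\le U_Y$ and $|f(X)|\le U$ for all $f\in\cF_B$, where $U\ge1$. Let $\delta_n\ge\sqrt{\log(4M/\zeta)/n}$ satisfy \eqref{eq:crit}, and put
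\[
r=36\,U\delta_n,\qquad r_Y=36\,U_Y\delta_n .
\]
If $0<a_n\le\frac12$, $\lambda\ge r^2/B^2$ and $\mu\ge3\lambda$, then with probability at least $1-\zeta$,
\[
R(\hat h)\le\frac{2}{a_n}R(\bar h)+2\mu\|\bar h\|^2+r^2+\frac{2r_Y^2}{a_n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}. Its only outside ingredients are Talagrand's inequality and the contraction inequality.

\begin{remark}[Recovering the Original Bound]
Take $\bar h$ to minimize $R$, and let $h_j$ minimize $R_j$ over $\cH$. With $\wedge$ again read as a maximum, Theorem 3.1 of \citet{hastings2024} bounds $R(\hat h)$ by
\[
\frac8{a_n}R(\bar h)+\frac{10\epsilon}{a_n}+8\mu\max_j\max\{\|h_j\|^2,\|\bar h\|^2,1\}+O\Big(\frac{\delta_n^2\max\{U_Y^2,U^2\}}{a_n}\Big).
\]
Their proof also takes $U\ge1$. With their universal constant set to $c_0=18$, their conditions on the penalties imply $\lambda\ge r^2/B^2$ and $\mu\ge4\lambda$. Their condition $n\delta_n^2=\Omega(\log\log n+\log(M/\zeta))$, with a large enough implied constant, gives our lower bound on $\delta_n$. Theorem~\ref{thm:finite} therefore implies their result. It makes no reference to the hypotheses $h_j$, has no $\log\log n$ term, and allows $\lambda$ to be chosen without knowing $U_Y$.
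\end{remark}

\section{Broader Impact}
This note changes the analysis of an existing method and leaves the method itself as it was. The guarantees measure closeness to the regression function on the distributions in $\cD$. They do not cover populations outside that family, or bias in the labels themselves.

\begin{thebibliography}{99}

\bibitem[Agarwal and Zhang(2022)]{agarwal2022}
A.~Agarwal and T.~Zhang.
Minimax regret optimization for robust machine learning under distribution shift.
In \emph{COLT}, 2022.

\bibitem[Bartlett et~al.(2005)]{bartlett2005}
P.~L. Bartlett, O.~Bousquet, and S.~Mendelson.
Local Rademacher complexities.
\emph{Annals of Statistics}, 33(4):1497--1537, 2005.

\bibitem[Chernozhukov et~al.(2021)]{chernozhukov2021}
V.~Chernozhukov, W.~Newey, R.~Singh, and V.~Syrgkanis.
Adversarial estimation of Riesz representers.
arXiv:2101.00009, 2021.

\bibitem[Dikkala et~al.(2020)]{dikkala2020}
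N.~Dikkala, G.~Lewis, L.~Mackey, and V.~Syrgkanis.
Minimax estimation of conditional moment models.
In \emph{NeurIPS}, 2020. arXiv:2006.07201.

\bibitem[Globus-Harris et~al.(2023)]{globus2023}
I.~Globus-Harris, D.~Harrison, M.~Kearns, A.~Roth, and J.~Sorrell.
Multicalibration as boosting for regression.
In \emph{ICML}, 2023. arXiv:2301.13767.

\bibitem[Haimovich et~al.(2026)]{haimovich2026}
D.~Haimovich, F.~Linder, L.~Perini, N.~Tax, and M.~Vojnovic.
On the convergence of multicalibration gradient boosting.
arXiv:2602.06773, 2026.

\bibitem[Hastings et~al.(2024)]{hastings2024}
J.~Hastings, C.~Jung, C.~Peale, and V.~Syrgkanis.
Taking a moment for distributional robustness.
arXiv:2405.05461, 2024.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hebert2018}
U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum.
Multicalibration: Calibration for the (computationally-identifiable) masses.
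In \emph{ICML}, 2018.

\bibitem[Jaggi(2013)]{jaggi2013}
M.~Jaggi.
Revisiting Frank--Wolfe: Projection-free sparse convex optimization.
In \emph{ICML}, pages 427--435, 2013.

\bibitem[Kim et~al.(2019)]{kim2019}
M.~P. Kim, A.~Ghorbani, and J.~Zou.
Multiaccuracy: Black-box post-processing for fairness in classification.
In \emph{AIES}, 2019.

\bibitem[Sagawa et~al.(2020)]{sagawa2020}
S.~Sagawa, P.~W. Koh, T.~B. Hashimoto, and P.~Liang.
Distributionally robust neural networks for group shifts: On the importance of regularization for worst-case generalization.
In \emph{ICLR}, 2020.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{ssbd2014}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:finite}}\label{app:finite}
\subsection{Preliminary Lemmas}
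Write $\Delta_j=\bE_{j,n}-\bE_j$. We quote two standard results. The first is Theorem 2.1 of \citet{bartlett2005} with $\alpha=1$, applied to both tails. The second is Lemma 26.9 of \citet{ssbd2014}.

\begin{lemma}[Talagrand's Inequality]\label{lem:tal}
Suppose that every $g\in\cG$ takes values in $[-b,b]$ and has variance at most $v^2$ under $D_j$. For $x>0$, with probability at least $1-2e^{-x}$,
\[
\sup_{g\in\cG}|\Delta_j[g]|\le4\,\Rad_j(\cG)+v\sqrt{\frac{2x}{n}}+\frac{8bx}{3n}.
\]
\end{lemma}

\begin{lemma}[Contraction]\label{lem:contr}
If $A\subseteq\R^n$ and $\phi_1,\dots,\phi_n:\R\to\R$ are $K$-Lipschitz, then
\[
\bE\sup_{u\in A}\sum_{i}\sigma_i\phi_i(u_i)\le K\,\bE\sup_{u\in A}\sum_i\sigma_iu_i .
\]
\end{lemma}

They yield the one probabilistic estimate that we need. Let $\xi=Y-\bar h(X)$.

\begin{lemma}[Uniform Deviation]\label{lem:dev}
Under the hypotheses of Theorem~\ref{thm:finite}, with probability at least $1-\zeta$, for all $j$, all $f\in\cF$ and all real $t\ne0$,
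\[
\big|\Delta_j[2\xi f-tf^2]\big|\le\frac{|t|}{3}\Big(\bE_j[f^2]+\lambda\|f\|^2+r^2\Big)+\frac{r_Y^2}{|t|}.
\]
\end{lemma}

\begin{proof}
Let $\cG_j=\{g\in\cF_B:\|g\|_{L^2(D_j)}\le r\}$. Since $\cF_B$ is star-shaped and $\delta_n\le r$, the class $(\delta_n/r)\cG_j$ is contained in the class in \eqref{eq:crit}. Hence $\Rad_j(\cG_j)\le r\delta_n/U\le r\delta_n$.

Consider the classes $\{g^2:g\in\cG_j\}$ and $\{2\xi g:g\in\cG_j\}$. At each data point they are obtained from $g(X)$ by the maps $u\mapsto\min\{u^2,U^2\}$ and $u\mapsto2\xi u$. These maps vanish at $0$ and are $K$-Lipschitz, with $K=2U$ and $K=2U_Y$ respectively. So each class is bounded by $KU$, has variances at most $K^2r^2$, and by Lemma~\ref{lem:contr} has Rademacher complexity at most $Kr\delta_n$. Lemma~\ref{lem:tal} with $x=n\delta_n^2$ bounds its deviations by
\[
\Big(4+\sqrt2+\frac{2}{27}\Big)Kr\delta_n\le\frac{11}{2}Kr\delta_n .
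\]
By a union bound, outside an event of probability at most $4Me^{-n\delta_n^2}\le\zeta$,
\[
|\Delta_j[g^2]|\le\frac{11}{36}r^2\quad\text{and}\quad|\Delta_j[2\xi g]|\le\frac13\,r\,r_Y\qquad\text{for all $j$ and all $g\in\cG_j$.}
\]

Given $j$ and $f\in\cF$, let $N=(\bE_j[f^2]+\lambda\|f\|^2+r^2)^{1/2}$ and $g=(r/N)f$. Then $g\in\cF$ because $r\le N$. Also $\|g\|_{L^2(D_j)}\le r$ and $\|g\|\le r/\sqrt\lambda\le B$, so $g\in\cG_j$. Scaling back and using the AM--GM inequality,
\[
|\Delta_j[tf^2]|\le\frac{11|t|}{36}N^2,\qquad
|\Delta_j[2\xi f]|\le\frac13Nr_Y\le\frac{|t|}{36}N^2+\frac{r_Y^2}{|t|}.
\]
Adding the two bounds proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
\begin{proof}
Work on the event of Lemma~\ref{lem:dev}, and write $a=a_n$. Apply the lemma with $t=a$, discard the nonpositive term $(\frac a3-1)\lambda\|f\|^2$, and then use \eqref{eq:step} with $c=2a/3$. For every $k$ this gives
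\begin{equation}\label{eq:upper}
L_{k,n}(\bar h)\le\sup_{f\in\cF}\bE_k\Big[2\xi f-\frac{2a}{3}f^2\Big]+\frac{r^2}{6}+\frac{r_Y^2}{a}
\le\frac{3}{2a}R(\bar h)+\frac{r^2}{6}+\frac{r_Y^2}{a}.
\end{equation}

Next, test $\hat h$ against $f=\bar h-\hat h\in\cF$, for which $Y-\hat h=\xi+f$. Since $2-a\ge\frac32$, the lemma with $t=-\frac32$ gives, for every $j$,
\[
L_{j,n}(\hat h)\ge\bE_{j,n}\Big[2\xi f+\frac32f^2\Big]-\lambda\|f\|^2
\ge\bE_j[2\xi f+f^2]-\frac32\lambda\|f\|^2-\frac{r^2}{2}-\frac23r_Y^2 .
\]
Here $\bE_j[2\xi f+f^2]=\bE_j[(\xi+f)^2-\xi^2]=R_j(\hat h)-R_j(\bar h)$. Moreover $\frac32\lambda\|f\|^2\le\mu\|\hat h\|^2+\mu\|\bar h\|^2$, because $\mu\ge3\lambda$. Therefore
\begin{align*}
R_j(\hat h)&\le R(\bar h)+\Big(L_{j,n}(\hat h)+\mu\|\hat h\|^2\Big)+\mu\|\bar h\|^2+\frac{r^2}{2}+\frac23r_Y^2\\
&\le R(\bar h)+\max_kL_{k,n}(\bar h)+2\mu\|\bar h\|^2+\frac{r^2}{2}+\frac23r_Y^2\\
&\le\Big(1+\frac{3}{2a}\Big)R(\bar h)+2\mu\|\bar h\|^2+\frac23r^2+\Big(\frac23+\frac1a\Big)r_Y^2 ,
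\end{align*}
where the second line is optimality of $\hat h$ and the third is \eqref{eq:upper}. Since $a\le\frac12$, both $1+\frac3{2a}$ and $\frac23+\frac1a$ are at most $\frac2a$. Taking the maximum over $j$ finishes the proof.
\end{proof}

\end{document}
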